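# Menu Trials for Set-Valued Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued policy offers a menu of treatments and leaves the final choice to a clinician. A recent proposal evaluates such policies by letting the clinician sample from the propensity score restricted to the menu. We suppose that this model is exactly right about how often each treatment is chosen, and ask what it reveals about outcomes. Observational data and conventional trials then leave the value of a menu almost undetermined, even under unconfoundedness. However, one trial that randomizes menus evaluates any set-valued policy on $K$ treatments to accuracy $\varepsilon$ with $K^{O(\log(1/\varepsilon))}$ patients, with no model for how outcomes relate to the clinician's private information. The order of this exponent is optimal, even for adaptive trials. We also determine the limiting minimax risk exactly. With $K^\gamma$ patients and $j<\gamma<j+1$, it converges to a constant $r_j$, given by the best polynomial approximation of the event that a Poisson variable vanishes.

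## 1 Introduction

A decision support tool can narrow a clinician's options without dictating one. Fuentes-Vicente et al. [1] formalize this as a *set-valued policy*, whose value depends on how the clinician chooses within the set. Since that behavior is not observed, they evaluate policies through proxies. Their *propensity choice function* picks from the set in proportion to historical prescription rates, which is Luce's choice rule [2] with the propensity scores as weights.

Suppose that this proxy predicts every choice frequency correctly. It need not predict outcomes. A clinician whose first choice is removed turns to a second choice, and unconfoundedness says nothing about second choices. Measuring the value of a policy therefore calls for a trial that randomizes menus. There are $2^K-1$ menus, and the policy of interest is often chosen after the data are collected. We ask: *how large must such a trial be, if the propensity choice function is correct?*

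**Contributions:** We first show that the propensity set-policy value can be wrong by nearly $1/2$ on a $[0,1]$ scale, even when its choice function is exact (Section 3). We then give an explicit non-adaptive trial and a weighting estimator that need a number of patients polynomial in $K$ at any fixed accuracy (Section 4). They tolerate heterogeneous clinicians and propensities known only up to a constant factor. A matching lower bound shows that the optimal trial size satisfies $\log n\asymp\ell\log(K/\ell)$, where $\ell=\log_2(1/\varepsilon)$ (Section 5.1). Our main result identifies the limiting minimax risk, including its constant, and shows that uniform propensities are least favorable (Section 5.2).

**Related work:** Preference trials compare assigned and self-selected treatments [3], and Shahn and Stensrud [4] combine trial and observational data to assess physicians. These comparisons involve singletons and the full menu. In econometrics, selection among many alternatives has been handled by modeling outcomes given utilities [5] or by recording next-best alternatives [6]. We do neither. Straitouri and Gomez Rodriguez [7] experiment with a nested family of prediction sets, whereas we evaluate all sets.

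Work on learning choice models concerns choice frequencies alone. Luce rules can be learned from $O(K\log K)$ queries [8]. For general random rankings, Chierichetti et al. [9] show that menus of size $\Theta(\sqrt K)$ are necessary and sufficient, and their algorithms use exponentially many such menus. In our problem the frequencies are known and the outcomes are unrestricted.

Our tools come from approximate inclusion–exclusion [10] and agnostic learning of disjunctions. The closest result is that of Feldman and Kothari [11], who learn disjunctions in time $K^{O(\log(1/\varepsilon))}$ under symmetric distributions, using polynomials that depend on the Hamming weight. Parity lower bounds of that order are due to Feldman [12], and the link between $L_1$ approximation and hardness appears in [13]. Those learners see the whole input. A trial sees only the chosen treatment, so our approximations must be built from menus, with controlled variance and for arbitrarily unequal propensities. We know of no earlier sample-size bounds for this evaluation problem.

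## 2 Background and Notations

A patient has covariates $X$ and potential outcomes $Y(a)\in[0,1]$ for $a\in\mathcal A=\{1,\dots,K\}$. Under usual care the treatment is $A$, with propensity $e(a|x)=P(A=a|X=x)>0$. A *menu* is a nonempty set $M\subseteq\mathcal A$, and $e(M|x)=\sum_{a\in M}e(a|x)$. A *set-valued policy* $C$ maps covariates to menus. With $\mu(x,a)=E[Y|X=x,A=a]$, the propensity set-policy value (SPV) of [1] is

$$\mathcal V_e(C)=E\Bigg[\sum_{a\in C(X)}\frac{e(a|X)\,\mu(X,a)}{e(C(X)|X)}\Bigg].$$

Let $A(M)$ be the treatment that the clinician would choose from $M$, so that $A=A(\mathcal A)$.

**Assumption 1** (Stable ranking). *Each patient comes with a latent strict ranking of $\mathcal A$. The choice $A(M)$ is the highest-ranked member of $M$, and the resulting outcome is $Y(A(M))$.*

**Assumption 2** (Propensity choice). *For all $x$, $M$ and $a\in M$, $P(A(M)=a|X=x)=e(a|x)/e(M|x)$.*

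The ranking may depend on the potential outcomes in any way. When working at a fixed $x$, we drop it and write $e_a$, $e(M)$ and $C$.

## 3 The true set-policy value

**Definition 1** (True SPV). The true value of a set-valued policy is $\mathcal V_\star(C)=E[Y(A(C(X)))]$.

If $A(M)$ is independent of the potential outcomes given $X$ for every $M$, then $\mathcal V_\star=\mathcal V_e$. Unconfoundedness asserts this only for $M=\mathcal A$.

**Example 1.** Let the $Y(a)$ be independent and uniform on $[0,1]$. The clinician ranks first a habitual treatment, drawn uniformly and independently of the outcomes, and ranks the others by decreasing outcome. The ranking is uniformly distributed, so Assumptions 1 and 2 hold. Usual care is unconfounded, and $\mathcal V_e\equiv1/2$. Yet for $|C|=m$,

$$\mathcal V_\star(C)=\frac m{2K}+\Big(1-\frac mK\Big)\frac m{m+1},$$

which tends to $1$ when $m=\lceil\sqrt K\rceil$. Ranking the others by increasing outcome gives a limit of $0$. The two populations produce the same observational data and the same conventional trial data.

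**Menu trials.** A menu trial enrolls $n$ independent patients. After seeing $X_i$ and the earlier records, it offers a menu $M_i$ and records $A_i=A(M_i)$ and $Y_i=Y(A_i)$. It is *non-adaptive* if it ignores the earlier records. The trial knows $e$ and may use unlimited observational data, but it does not know which policy will be evaluated. The minimax risk is

$$\mathcal R(n,K)=\sup_e\ \inf_{\text{trial},\,\hat{\mathcal V}}\ \sup_{C,P}\ E\big|\hat{\mathcal V}(C)-\mathcal V_\star(C)\big|,$$

where $P$ ranges over the laws that satisfy Assumptions 1 and 2 with propensity $e$.

**Weighting estimators.** A non-adaptive design draws, given $X_i$, a variable $\omega_i$ that determines $M_i$. If a draw gives the empty set, usual care is offered and the record gets weight zero. We use estimators with signed weights,

$$\hat{\mathcal V}(C)=\frac12+\frac1n\sum_{i=1}^n w_C(X_i,\omega_i,A_i)\Big(Y_i-\frac12\Big).\tag{1}$$

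Fix $x$. Let $B_a$ be the set of treatments ranked above $a$, and put $g_M(B)=\mathbf 1\{B\cap M=\emptyset\}$. A weight $w(\omega,a)$ that vanishes for $a\notin C$ *realizes* the functions

$$\psi_a(B)=E_\omega\big[w(\omega,a)\,\mathbf 1\{a\in M\}\,g_M(B)\big],\qquad B\subseteq\mathcal A\setminus\{a\}.$$

Define $\mathrm{Err}(\psi)=\sum_{a\in C}E|\psi_a(B_a)-g_C(B_a)|$.

**Lemma 1.** *Under Assumption 1, the conditional bias of (1) given $X=x$ is at most $\frac12\mathrm{Err}(\psi)$. Moreover, $\mathrm{Err}(\psi)$ depends only on the choice probabilities. Under Assumption 2, it can be computed as if treatments were ranked by increasing independent clocks $T_a\sim\mathrm{Exp}(e_a)$.*

The proof is in Appendix A.1. Thus the choice function does not determine the value, but it does tell us which weights have small bias.

## 4 Set-Policy Value Estimation

Our design needs only an approximate version of Assumption 2.

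**Assumption 3** (Approximate propensity choice). *There are known weights $\hat e(a|x)>0$ and $\Gamma\ge1$ such that, for each $x$, the choice probabilities are a mixture of rules $\tilde e_a/\tilde e(M)$ with $\hat e_a\le\tilde e_a\le\Gamma\hat e_a$ for all $a$. The mixing law does not depend on $M$.*

Assumption 2 is the case $\Gamma=1$, $\hat e=e$. Fix an integer $J\ge1$ and let $G=\sum_{i\le2J+1}\binom Ki$.

> **Algorithm 1: Menu randomization.** For each patient:
> 1. Relabel the treatments so that $\hat e_1\le\dots\le\hat e_K$ at this patient's covariates.
> 2. Draw $m$ uniformly from $\{1,\dots,K\}$ and set $R_m=\{1,\dots,m\}$.
> 3. Draw $F$ uniformly among the $G$ sets of at most $2J+1$ treatments.
> 4. Offer the symmetric difference $M=R_m\triangle F$.

To evaluate $C$, let $m_C$ be the largest $m$ with $\hat e(R_m)\le(16\Gamma+1)\hat e(C)$, and write $R=R_{m_C}$. For a record $(m,M,a)$, put $U=R\setminus M$ and $S=M\setminus(R\cup\{a\})$. With $\beta(r,l)=\sum_{i=0}^l(-1)^i\binom ri$, set

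$$w_C=KG\;\beta\big(|R\setminus C|-|U|,\,J-|U|\big)\;\beta\big(|C\setminus(R\cup\{a\})|-|S|,\,J-|S|\big)\tag{2}$$

if $m=m_C$, $a\in C\cap M$, $U\cap C=\emptyset$, $S\subseteq C$ and $|U|,|S|\le J$. Otherwise set $w_C=0$.

**Theorem 1** (Polynomial-size trial). *Under Assumptions 1 and 3, for any finite class $\mathbb C$ of set-valued policies, with probability at least $1-\alpha$,*

$$\max_{C\in\mathbb C}\big|\hat{\mathcal V}(C)-\mathcal V_\star(C)\big|\le\exp\Big(-\frac J{18\Gamma^2}\Big)+KG^3\sqrt{\frac{\log(2|\mathbb C|/\alpha)}{2n}}.$$

*For a single policy, the expected error is at most $\exp(-J/(18\Gamma^2))+KG^3/(2\sqrt n)$.*

The proof is in Appendix A.2. The rarely prescribed treatments in $R$ act as a clock. The best member of $C$ is probably outranked by at most $J$ of them, and few members of $C\setminus R$ rank that high. Inclusion–exclusion can therefore be truncated at order $J$.

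**Remark 1.** *(i)* The bound involves neither the covariate dimension nor a lower bound on the propensities. *(ii)* Maximizing $\hat{\mathcal V}$ over $\mathbb C$ has regret at most twice the bound. *(iii)* Assumption 1 cannot be dropped. Without it, the clinician of Example 1 could choose well on some menus and badly on others, so each proper menu of size at least two would have its own free value.

## 5 Minimax risk

### 5.1 Optimal trial size

**Theorem 2** (Lower bound). *Let $2\le s\le K/4$ and $n\le\frac12\binom Ks$. Then $\mathcal R(n,K)>2^{-s-2}$. Moreover, any menu selected after the trial has expected regret above $2^{-s-2}$ under some law. Both claims hold for adaptive trials, without covariates, with uniform propensities and with unconfounded usual care.*

**Corollary 1.** *Let $\ell=\log_2(1/\varepsilon)$ satisfy $4\le\ell\le K/4$. The least $n$ with $\mathcal R(n,K)\le\varepsilon$ satisfies $\log n\asymp\ell\log(K/\ell)$. Without covariates, the same holds for selecting a menu with expected regret at most $\varepsilon$.*

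See Appendix B.1 for the proofs.

### 5.2 The exact limiting risk

Let $N_\tau$ be Poisson with mean $\tau$. For an integer $j\ge1$, define

$$d_j(\tau)=\inf_{\deg q<j}E\big|q(N_\tau)-\mathbf 1\{N_\tau=0\}\big|,\qquad r_j=\frac12\int_0^\infty d_j(\tau)\,d\tau .$$

**Theorem 3** (Staircase law). *Fix $j\ge1$. If $K\to\infty$ with $n/(K^j\log K)\to\infty$ and $n/K^{j+1}\to0$, then*

$$\mathcal R(n,K)\longrightarrow r_j .$$

*The upper bound is achieved by non-adaptive trials, uniformly over propensity functions. The lower bound holds for adaptive trials with uniform propensities and unconfounded usual care.*

**Proposition 1.** *We have $r_1=\frac12\ln2$, and $2^{-j-1}\le r_j\le2^{-\lceil j/2\rceil}$ for all $j\ge1$.*

Theorem 3 is proved in Appendices B.2 and C, and Proposition 1 in Appendix B.3. Each further factor of $K$ in the sample size lets the trial study one more member of $C$ jointly with the others. Between these thresholds, additional patients do not reduce the limiting worst-case error.

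## 6 Conclusion

A correct propensity choice function does not identify the value of a set-valued policy. It does allow one trial of polynomial size to evaluate exponentially many menus, whatever the clinician knows about the outcomes, and Theorem 3 gives the exact worst-case accuracy of such trials.

These results concern large treatment sets, such as formularies or dose combinations. Our constants are not practical for four or six treatments, where one can simply randomize over all menus. The designs also presume that rarely prescribed treatments may be offered. We have not determined the exponential decay rate of $r_j$ within the range of Proposition 1.

## A Details on set-policy value estimation

### A.1 Proof of Lemma 1

We have $\mathbf 1\{A(M)=a\}=\mathbf 1\{a\in M\}g_M(B_a)$, and the design is independent of the patient given $X$. Hence the conditional bias equals

$$\sum_{a\in C}E\Big[\big(Y(a)-\tfrac12\big)\big(\psi_a(B_a)-g_C(B_a)\big)\Big],$$

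and $|Y(a)-\frac12|\le\frac12$.

For $M\not\ni a$, $P(B_a\cap M=\emptyset)=P(A(M\cup\{a\})=a)$. By Möbius inversion, these probabilities determine the law of $B_a$; this is the classical Block–Marschak argument [14]. Exponential clocks have the choice probabilities of Assumption 2. ∎

### A.2 Proof of Theorem 1

Fix $x$, and put $\lambda=16\Gamma+1$ and $D=C\setminus R$.

*The realized functions.* For $a\in C$, consider

$$\psi_a(B)=\mathbf 1\{|B\cap R|\le J,\ B\cap C\cap R=\emptyset\}\ \beta(|B\cap D|,J).$$

The first factor is the sum of $\mathbf 1\{B\cap R=U\}$ over $U\subseteq R\setminus C$ with $|U|\le J$. The second is the sum of $(-1)^{|S|}\mathbf 1\{S\subseteq B\}$ over $S\subseteq D\setminus\{a\}$ with $|S|\le J$. Substituting $\mathbf 1\{i\in B\}=1-g_{\{i\}}(B)$ turns them into

$$\sum_U\beta(|R\setminus C|-|U|,J-|U|)\,g_{R\setminus U}\quad\text{and}\quad\sum_S\beta(|D\setminus\{a\}|-|S|,J-|S|)\,g_S .$$

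Since $a\notin B$, we have $g_{R\setminus U}\,g_S=g_M$ for $M=(R\setminus U)\cup S\cup\{a\}$. The design draws each such pair $(m_C,M)$ with probability $1/(KG)$. So (2) realizes $\psi$.

*Bias.* By Lemma 1 and averaging over the mixture, it suffices to bound $\mathrm{Err}(\psi)$ for clocks with rates $\tilde e$. Let $N^*$ count the members of $D$ ranked above the $(J+1)$-th member of $R$, with $N^*=|D|$ if $|R|\le J$. We have $\beta(0,J)=1$ and $|\beta(N,J)|=\binom{N-1}J$ for $N\ge1$.

Consider the errors with $g_C(B_a)=0$. The treatments $a\in D$ contribute at most $\sum_{N=1}^{N^*-1}\binom{N-1}J$ in total. At most one $a\in C\cap R$ contributes, and by at most $\binom{N^*-1}J$. These bounds sum to $\binom{N^*}{J+1}$, and there is no such error if $N^*=0$. Therefore

$$\mathrm{Err}(\psi)\le P(\text{more than }J\text{ members of }R\text{ outrank all of }C)+E\binom{N^*}{J+1}.$$

Reveal the ranking from the top. Since $\tilde e(R)/\tilde e(C)\le\Gamma\lambda\le17\Gamma^2$, the first term is at most $(1+1/(17\Gamma^2))^{-J}\le\exp(-J/(18\Gamma^2))$.

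The second term vanishes if $D=\emptyset$. Otherwise let $b=\hat e_{m_C+1}$. Members of $R$ weigh at most $b$ and members of $D$ at least $b$, so $b\le\hat e(C)$. Maximality of $m_C$ then gives $\hat e(R)>16\Gamma\hat e(C)$. There are two cases.

- If $\hat e(R)<2Jb$, then $|D|\le\hat e(C)/b<J$, and the term vanishes.
- If $\hat e(R)\ge2Jb$, removing at most $J$ members leaves $R$ with weight at least $\hat e(R)/2$. Until then, the odds that the next member of $R\cup D$ lies in $D$ are at most $2\Gamma\hat e(C)/\hat e(R)\le1/8$. So $N^*$ is dominated by the number of successes before failure $J+1$ at odds $1/8$. This gives $E\binom{N^*}{J+1}\le\binom{2J+1}{J+1}8^{-J-1}\le2^{-J}$.

The bias is thus at most $\exp(-J/(18\Gamma^2))$.

*Fluctuation.* Since $|w_C|\le KG^3$, the summands of (1) lie in an interval of length $KG^3$. Hoeffding's inequality with a union bound gives the first claim, and the variance bound gives the second. ∎

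## B Details on the lower bounds

We use one construction for both lower bounds. There are no covariates. Let $T_1,\dots,T_K$ be independent and uniform on $[0,1]$, and let $A_0$ be an independent uniform treatment. Rank $A_0$ first and the others by increasing $T_a$. The ranking is uniform, so Assumption 2 holds with uniform $e$.

Fix $1\le j<s$. Let $h:[0,1]\times\{0,\dots,s-1\}\to[-1,1]$ be such that, for almost every $t$, $h(t,\cdot)$ is orthogonal to all polynomials of degree less than $j$ under the law of $N^t\sim\mathrm{Bin}(s-1,t)$.

For $|C|=s$, define $P_C^\pm$ as follows. Given $(T,A_0)$, the $Y(a)$ are independent Bernoulli variables with means

$$\tfrac12\pm\tfrac12\,\mathbf 1\{a\in C\}\,h\big(T_a,\,|\{i\in C:T_i<T_a\}|\big).$$

Under $P_0$, all these means are $\frac12$. In each of these laws, $A_0$ is independent of the outcomes and $EY(a)=\frac12$. So usual care is unconfounded and has the same law throughout.

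Offer a menu $M$ and let $k=|M\cap C|$. The choice is $A_0$ if $A_0\in M$, and it minimizes $T_a$ over $M$ otherwise. Conditioning on the clock of the chosen treatment shows that $\mathcal V_\star(M)=\frac12\pm\Delta_C(M)$, where

$$\Delta_C(M)=\frac k2\Big(1-\frac{|M|}K\Big)\int_0^1(1-t)^{|M|-k}\,E\Bigg[h(t,N^t)\frac{\binom{s-1-N^t}{k-1}}{\binom{s-1}{k-1}}\Bigg]dt\tag{3}$$

and $\Delta_C(M)=0$ if $k=0$. The binomial ratio is a polynomial of degree $k-1$ in $N^t$. Hence $\Delta_C(M)=0$ whenever $k\le j$.

All members of $M\cap C$ contribute equally to (3). So the law of one record under $P_C^\pm$ is at total variation distance $|\Delta_C(M)|$ from its law under $P_0$.

Draw $C$ uniformly and put $\bar\Delta=\max_ME_C|\Delta_C(M)|$. Couple the trials under $P_0$ and $P_C^\pm$ until their first disagreement. Under $P_0$ the menus do not depend on $C$, even in an adaptive trial. The distance between the two transcripts is therefore at most $n\bar\Delta$ on average over $C$. With $v=\Delta_C(C)$, Le Cam's two-point bound for $P_C^+$ and $P_C^-$ yields

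$$\mathcal R(n,K)\ge v\,(1-2n\bar\Delta).\tag{4}$$

### B.1 Proofs of Theorem 2 and Corollary 1

Take $j=s-1$ and

$$h(t,N)=\frac{(-1)^N\min(t,1-t)^{s-1}}{t^N(1-t)^{s-1-N}}.$$

Then $|h|\le1$. Orthogonality holds because $\sum_N(-1)^N\binom{s-1}Nq(N)=0$ when $\deg q<s-1$.

Formula (3) vanishes unless $M\supseteq C$. In that case, with $m=|M|$,

$$0\le\Delta_C(M)=\frac s2\Big(1-\frac mK\Big)\int_0^1(1-t)^{m-s}\min(t,1-t)^{s-1}dt\le\frac1{2\binom ms}.$$

Thus $v=(1-s/K)2^{-s}$ and $\Delta_C(M)\le v$. Since $P(C\subseteq M)=\binom ms/\binom Ks$, we also have $\bar\Delta\le1/\big(2\binom Ks\big)$.

The hypotheses give $v\ge\frac34 2^{-s}$, $n\bar\Delta\le\frac14$ and $\bar\Delta\le4^{-s}/2\le v/6$. So (4) yields $\mathcal R\ge v/2>2^{-s-2}$.

For a selected menu $\hat M$, the average of $\Delta_C(\hat M)$ under $P_C^+$ is at most $\bar\Delta+vn\bar\Delta\le5v/12$. Its average regret therefore exceeds $v/2$. This proves Theorem 2.

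For Corollary 1, take $s=\lfloor\ell\rfloor-2$ in Theorem 2. In the other direction, take $J=\lceil18\ln(8/\varepsilon)\rceil$ in Theorem 1, so that $\log G=O(\ell\log(K/\ell))$. For selection, use $|\mathbb C|\le2^K$ and $\alpha=\varepsilon/2$. ∎

### B.2 Lower bound in Theorem 3

Fix $s>j$ and $t_0\in(0,1)$. Define $d^{(s)}(t)$ like $d_j$, with $N^t$ in place of $N_\tau$.

Equip $[t_0,1]\times\{0,\dots,s-1\}$ with the measure $dt\,P(N^t=\cdot)$. In $L_1$ of this measure, $\mathbf 1\{N=0\}$ is at distance at least $\int_{t_0}^1d^{(s)}$ from all functions $\sum_{d<j}\phi_d(t)N^d$ with bounded $\phi_d$. The Hahn–Banach theorem provides an admissible $h$, set to zero for $t<t_0$, for which

$$v\ge\frac s2\Big(1-\frac sK\Big)\int_{t_0}^1d^{(s)}(t)\,dt.$$

Only the event $\min_{a\in M}T_a\ge t_0$ contributes to (3). Hence $|\Delta_C(M)|\le(1-t_0)^{|M|}\mathbf 1\{|M\cap C|>j\}$, and

$$\bar\Delta\le\max_m\,(1-t_0)^m\binom s{j+1}\Big(\frac mK\Big)^{j+1}=O(K^{-j-1}).$$

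Apply (4), let $K\to\infty$, and then let $t_0\to0$. This gives $\liminf\mathcal R\ge\frac12\int_0^sd^{(s)}(\tau/s)\,d\tau$.

Finally, $\liminf_sd^{(s)}(\tau/s)\ge d_j(\tau)$ for each $\tau>0$. Indeed, the optimal polynomials have error at most $1$, so they stay bounded at $0,\dots,j-1$. They therefore converge along subsequences, and Fatou's lemma applies to the sum over $N$. A second use of Fatou's lemma, in $\tau$, gives $\liminf\mathcal R\ge r_j$. ∎

### B.3 Proof of Proposition 1

We have $d_1(\tau)=\min(\exp(-\tau),1-\exp(-\tau))$, whose integral is $\ln2$. The lower bound on $r_j$ follows by comparing Theorem 3 with (4), using the function $h$ of Appendix B.1 with $s=j+1$.

For the upper bound we square a polynomial, as in Selberg's sieve. Let $m=\lfloor(j-1)/2\rfloor$. The orthonormal Charlier polynomials $Q_d$ for $N_\tau$ satisfy $Q_d(0)^2=\tau^d/d!$. Put

$$q=\Bigg(\frac{\sum_{d\le m}Q_d(0)Q_d}{\sum_{d\le m}Q_d(0)^2}\Bigg)^2,\qquad b=P(N_\tau>m).$$

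Then $q\ge0$, $q(0)=1$ and $Eq(N_\tau)=\exp(-\tau)/(1-b)$. So $q$ has error $\exp(-\tau)b/(1-b)$, while the zero polynomial has error $\exp(-\tau)$. Hence $d_j(\tau)\le2b\exp(-\tau)$, and integration gives $r_j\le\sum_{k>m}2^{-k-1}=2^{-\lceil j/2\rceil}$. ∎

## C Upper bound in Theorem 3

Fix $\eta\in(0,1/4)$. At each $x$, we construct a design that does not depend on $C$, and weights with bias at most $r_j+O(\eta)$ and second moment at most $cK^j\log K$. Here $c$ depends only on $j$ and $\eta$. The estimator (1) then has risk at most $r_j+O(\eta)+o(1)$, which proves the theorem.

### C.1 Reduction to one scale

For $\nu\in\mathbb Z$, define the pool $I_\nu=\{i:\eta2^\nu/K<e_i\le2^\nu\}$. Each treatment belongs to at most $1+\log_2(K/\eta)$ pools. The design first draws $\nu$ with probability proportional to $|I_\nu|$.

To evaluate $C$, use only the scale with $2^{\nu-1}<e(C)\le2^\nu$, and divide the weights by its probability. Replace $C$ by $C\cap I_\nu$. This changes the choice with probability at most $2\eta$, and so changes the value by at most $2\eta$.

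Write $I=I_\nu$, ignore all other treatments, and rescale the propensities by $2^{-\nu}$. Then

$$C\subseteq I,\qquad \tfrac14\le e(C)\le1,\qquad e_i\le1\ \text{ for } i\in I.$$

It now suffices to achieve $\mathrm{Err}\le2r_j+O(\eta)$ with second moment at most $c|I|^j$.

Let $\lambda\ge2$ be a constant, chosen in Appendix C.3. Order $I$ by increasing propensity. Let $R$ be the shortest initial segment with $e(R)\ge\lambda$, or $R=I$ if there is none. In both cases $e(R)\le\lambda+1$.

We compute with the clocks of Lemma 1. Under $E_t$, let the $Z_i$ be independent Poisson variables with means $te_i$, and let $B=\{i\in I:Z_i\ge1\}$. Let $E_t^a$ condition on $Z_a=0$. Put

$$p_i(t)=1-\exp(-te_i),\quad\kappa(t)=\sum_{i\in R}p_i(t),\quad u(t)=\sum_{a\in C}p_a(t),\quad N=|B\cap C|.$$

For $F\ge0$, conditioning on $T_a=t$ gives

$$\sum_{a\in C}EF(T_a,B_a)=\sum_{a\in C}\int_0^\infty p_a'(t)\,E_t^aF(t,B)\,dt\le e(C)\int_0^\infty E_tF(t,B)\,dt.\tag{5}$$

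We also use Harris's inequality [15]: an increasing function and a decreasing function of independent variables have nonpositive covariance.

**Lemma 2.** *Let $f:I\to[0,1]$ satisfy $\sum_if_ie_i\le1$, and write $f(B)=\sum_{i\in B}f_i$. Then $\sum_if_ip_i(t)\le\kappa(t)$; in particular $u\le\kappa$. Moreover, for each integer $m\ge0$,*

$$\sum_{a\in C}E\Big[2^{-|B_a\cap R|}\big(1+|B_a\cap C|+f(B_a)\big)^m\Big]\le c_m,$$

*where $c_m$ depends only on $m$.*

*Proof.* The first claim is clear if $R=I$. Otherwise $e(R)\ge1$. Since $p_i/e_i$ decreases with $e_i$, the sum $\sum f_ip_i$ is largest when the budget $\sum f_ie_i\le1$ is spent on the lightest treatments, and these lie in $R$.

Under $E_t^a$, $N+f(B)$ is a sum of independent $[0,2]$-valued variables with mean at most $2\kappa(t)$. Its $m$-th moment is therefore $O((1+\kappa)^m)$. Also $E_t^a2^{-|B\cap R|}\le2\exp(-\kappa/2)$. By Harris's inequality, the conditional expectation of the product is $O(\exp(-\kappa/4))$, and hence $O(\exp(-u/4))$. Integrate using the equality in (5) and $\sum_{a\in C}p_a'\,dt=du$. ∎

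### C.2 Functions that a trial can realize

Let $H\subseteq R$ with $|H|\le h_0$, and let $L=R\setminus H$. Consider families of the form

$$\psi_a(B)=\sum_{S\subseteq C\setminus\{a\},\ |S|<j}c_S(B\cap H,|B\cap L|)\,\mathbf 1\{S\subseteq B\},\tag{6}$$

where $|c_S|\le\Lambda$, and $c_S=0$ whenever $|B\cap L|>k_0$.

**Lemma 3.** *Given $H$, $h_0$, $k_0$ and $\Lambda$, there is a design, not depending on $C$, with the following property. For every family (6), some weight realizes a family $\tilde\psi$ with $\sum_{a\in C}E|\tilde\psi_a-\psi_a|\le\eta$ and has second moment at most $c|I|^j$. The constant $c$ depends only on $j,\eta,h_0,k_0,\Lambda$.*

*Proof.* Put $f_i=\min(1,1/(|I|e_i))$, so that Lemma 2 applies. Fix a small $\zeta\in(0,1)$.

For $H'\subseteq H$ and an integer $l\ge1$, the *basic design* $(H',l)$ includes each $i\in I$ independently with probability $\rho_i$, where $1-\rho_i=(1-\zeta f_i)v_i$. Here $v_i=0$ on $H'$, $v_i=2^{-l}$ on $L$, and $v_i=1$ elsewhere.

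Let $\xi_i$ be the inclusion indicators. For coefficients $b_S$, use the weight

$$w(\xi,a)=\frac{\mathbf 1\{a\in C\}}{\rho_a}\sum_{S\subseteq C\setminus\{a\},\ |S|<j}b_S\prod_{i\in S}\Big(1-\frac{\xi_i}{\rho_i}\Big).$$

The factor $1-\xi_i/\rho_i$ has mean zero, and its product with $1-\xi_i$ has mean $1-\rho_i$. By independence, this weight realizes

$$\chi(B)\,g_{H'}(B)\,2^{-l|B\cap L|}\sum_Sb_S\mathbf 1\{S\subseteq B\},\qquad\chi(B)=\prod_{i\in B}(1-\zeta f_i).$$

The products over distinct sets $S$ are orthogonal. Bounding $\mathbf 1\{A(M)=a\}$ by $\xi_a$, the second moment is at most

$$\sum_{a\in C}\frac1{\rho_a}\sum_Sb_S^2\prod_{i\in S}\frac1{\rho_i}\le j\max_Sb_S^2\Big(\sum_{i\in C}\frac1{\rho_i}\Big)^j\le j\max_Sb_S^2\Big(\frac{2|I|}\zeta\Big)^j .$$

The last step uses $\rho_i\ge\zeta f_i$ and $e(C)\le1$.

The functions $g_{H'}$ span all functions of $B\cap H$, with coefficients bounded in terms of $h_0$ and the supremum norm. For each $k'\le k_0$, the Weierstrass theorem gives a polynomial $Q$ such that

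$$\big|2^{-k}Q(2^{-k})-\mathbf 1\{k=k'\}\big|\le\zeta2^{-k}\quad\text{for all integers }k\ge0.$$

A uniform mixture of boundedly many basic designs therefore realizes $\tilde\psi_a=\chi\sum_S\tilde c_S\mathbf 1\{S\subseteq B\}$, where $|\tilde c_S-c_S|\le\Lambda(k_0+1)\zeta2^{-|B\cap L|}$. Its second moment is at most $c|I|^j$.

At most $(1+N)^{j-1}$ of the sets $S$ lie in $B$, and $0\le1-\chi\le\zeta f(B)$. Hence

$$|\tilde\psi_a-\psi_a|\le\zeta\,\Lambda2^{h_0}\big(k_0+1+2^{k_0}f(B)\big)\,2^{-|B\cap R|}(1+N)^{j-1}.$$

Lemma 2 completes the proof once $\zeta$ is small enough. ∎

It remains to find a family (6) with $\mathrm{Err}\le2r_j+O(\eta)$. Its constants must depend only on $j$ and $\eta$, and $H$ must not depend on $C$.

### C.3 Pools of large total propensity

Suppose that $e(I)\ge\lambda$, and take $H=\emptyset$. We first let the approximation use the clock $T_a$, and then estimate the clock from $|B\cap R|$.

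Choose continuous functions $\phi_0,\dots,\phi_{j-1}$, vanishing on some $[\tau_0,\infty)$, such that $q(\tau,N)=\sum_{d<j}\phi_d(\tau)\binom Nd$ satisfies

$$\int_0^\infty E\big|q(\tau,N_\tau)-\mathbf 1\{N_\tau=0\}\big|\,d\tau\le2r_j+\eta.$$

To obtain them, take near-optimal coefficients that are simple functions of $\tau$ with bounded support, and approximate these in $L_1$.

Let $Z_C=\sum_{i\in C}Z_i$ and $\psi^0(t,B)=E_t[q(te(C),Z_C)\mid B]$. By (5) and Jensen's inequality,

$$\sum_{a\in C}E\big|\psi^0(T_a,B_a)-g_C(B_a)\big|\le2r_j+\eta.\tag{7}$$

Vandermonde's identity gives $\psi^0(t,B)=\sum_{S\subseteq C,\,|S|<j}c_S(t)\mathbf 1\{S\subseteq B\}$, with

$$c_S(t)=\sum_{d<j}\phi_d(te(C))\sum_{\substack{d_i\ge1\ (i\in S)\\ \sum d_i=d}}\ \prod_{i\in S}\frac{(te_i)^{d_i}}{d_i!\,p_i(t)}.$$

These coefficients vanish for $t\ge t_0:=4\tau_0$. Since $e_i\le1$, they are uniformly bounded and equicontinuous, with bounds that do not depend on $\lambda$.

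Put $k=|B\cap R|$, $\hat t=\kappa^{-1}(\min(k,\kappa(t_0)))$ and $\psi_a(B)=\psi^0(\hat t,B)$. This family has the form (6), with $k_0=\lceil(\lambda+1)t_0\rceil$. We show that replacing $T_a$ by $\hat t$ changes (7) by $o(1)$ as $\lambda\to\infty$, uniformly in $K$, $e$ and $C$. We will use

$$\kappa(t)\le(\lambda+1)t,\qquad\kappa'(t)\ge\lambda\exp(-t).$$

*Times $t\le t_0+1$.* Under $E_t^a$, the count $k$ has mean within $1$ of $\kappa(t)$ and variance $O(\lambda)$. Also

$$|\hat t-\min(t,t_0)|\le\exp(t_0)\,|k-\kappa(t)|/\lambda,$$

so this difference tends to zero in $L_2$. The moments of $N$ are bounded on this range. By equicontinuity and the Cauchy–Schwarz inequality, these times contribute $o(1)$.

*Times $t>t_0+1$.* Here $\psi^0(t,B)=0$ and $|\psi_a|\le\Lambda(1+N)^{j-1}\mathbf 1\{k<\kappa(t_0)\}$. The bounds on $\kappa$ give

$$\frac{\kappa(t)}{\kappa(t_0)}\ge1+\frac{\exp(-t_0-1)}{2t_0},\qquad\kappa(t)\ge\frac\lambda2.$$

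For large $\lambda$, Chernoff's bound shows that $\{k<\kappa(t_0)\}$ has conditional probability at most $\exp(-b\kappa(t))$, where $b>0$ depends only on $t_0$. Harris's inequality and $u\le\kappa$ then give

$$E_t^a|\psi_a|=O\big(\exp(-b\kappa/2)\big)=O\big(\exp(-b\lambda/8)\exp(-bu/4)\big).$$

Integrating against $du$ gives $o(1)$.

We can therefore fix $\lambda=\lambda(j,\eta)$ so that $\mathrm{Err}(\psi)\le2r_j+2\eta$.

### C.4 Pools of small total propensity

Suppose that $e(I)<\lambda$, so that $R=I\supseteq C$. Let $H=\{i\in I:e_i>\theta\}$ for a constant $\theta$ chosen below. Then $|H|\le\lambda/\theta$. Write $C_H=C\cap H$, $C_L=C\cap L$ and $k=|B\cap L|$.

If $e(L)\le\eta$, take $\psi_a=g_{C_H\cup L}$, which has the form (6). It is at most $g_C$, and

$$\mathrm{Err}(\psi)=1-\frac{e(C)}{e(C_H\cup L)}\le4\eta.$$

Now suppose that $e(L)>\eta$, and put $\pi=e(C_L)/e(L)$. For each $k$, let $q_k$ be a best $L_1$ approximation of degree less than $j$ to the indicator of $\{0\}$ under $\mathrm{Bin}(k,\pi)$. This is a linear program. It has a solution among the finitely many polynomials of degree less than $\min(j,k+1)$ that interpolate the indicator at $\min(j,k+1)$ points of $\{0,\dots,k\}$. We choose such a solution and set

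$$\psi_a(B)=g_{C_H}(B)\,\mathbf 1\{k\le k_0\}\,q_k(|B\cap C_L|).$$

This has the form (6). Both its coefficients and $|\psi_a-g_C|$ are bounded by a constant $\Lambda$ depending only on $j$ and $k_0$. We split the error into three parts, choosing $k_0$, $t_1$ and $\theta$ in that order.

*The part $k>k_0$.* This is the probability that more than $k_0$ members of $L$ outrank all of $C$. It is at most $(1+1/(4\lambda))^{-k_0}$. Choose $k_0$ to make it at most $\eta$.

*The part $k\le k_0$, $T_a>t_1$.* An error requires $B_a\cap C_H=\emptyset$, so at most $k_0+2$ treatments $a$ contribute. It also requires that at most $k_0$ clocks of $L$ have rung by time $t_1$. If $\theta\le1/t_1$, their number is a sum of independent Bernoulli variables with mean at least $t_1\eta/2$. By Chebyshev's inequality, a large $t_1$ makes this part at most $\eta$.

*The part $k\le k_0$, $T_a\le t_1$.* Apply the inequality in (5). Under $E_t$, the pair $(k,|B\cap C_L|)$ equals $(Z_L,Z_{C_L})=(\sum_{i\in L}Z_i,\sum_{i\in C_L}Z_i)$ except with probability at most $t_1^2\theta\lambda$. Choose $\theta\le1/t_1$ so that $\Lambda t_1^3\theta\lambda\le\eta$.

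Given $Z_L$, the variable $Z_{C_L}$ is $\mathrm{Bin}(Z_L,\pi)$. Every polynomial of degree less than $j$ competes with each $q_k$, and $B\cap H$ is independent of $B\cap L$. This part is therefore at most

$$\eta+e(C)\int_0^\infty\exp(-te(C_H))\,d_j(te(C_L))\,dt.$$

Finally, $\exp(-\tau')d_j(\tau)\le d_j(\tau+\tau')$. To see this, write $N_{\tau+\tau'}$ as a sum of two independent Poisson variables and restrict to the event that the one with mean $\tau'$ vanishes. The last display is thus at most

$$\eta+e(C)\int_0^\infty d_j(te(C))\,dt=\eta+2r_j.$$

In every case $\mathrm{Err}(\psi)\le2r_j+4\eta$. Lemma 3 realizes $\psi$ to within $\eta$ with second moment at most $c|I|^j$. Lemma 1 and Appendix C.1 then give bias at most $r_j+5\eta$ and second moment at most $cK^j\log K$. Letting $K\to\infty$ and then $\eta\to0$ completes the proof of Theorem 3. ∎
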